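\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\Rdot}{\mathbin{\dot{\mathbf{R}}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\pspace}{\textsc{PSpace}}

\begin{document}

\title{Robust Probabilistic Temporal Logics under Fading Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
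We evaluate robust PCTL and PCTL$^*$ on finite Markov chains that suffer random faults whose probability decreases to zero.
If all thresholds are $0$ or $1$, or if faults are sufficiently rare and the thresholds avoid finitely many critical values, then all that matters about the fault probabilities is which of their powers are summable.
Model-checking is then in \ptime\ for robust PCTL and \pspace-complete for robust PCTL$^*$.
At a critical threshold, it is undecidable whether a formula holds under all sufficiently rare faults.
\end{abstract}

\section{Introduction}

A system that is exposed to faults will typically violate an invariant~$\square g$, and the classical verdict does not tell us how badly.
The robust semantics of Tabuada and Neider~\cite{TN} does.
It assigns the truth value~$1111$, $0111$, $0011$, or $0001$ according to whether $g$ holds always, from some point on, infinitely often, or at least once, and the value~$0000$ otherwise.
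Zimmermann~\cite{Z} carried this semantics over to probabilistic systems.
His logics rPCTL and rPCTL* have the same model-checking complexity on finite Markov chains as PCTL and PCTL*.

However, these logics grade the effect of faults without a model of the faults themselves.
Probabilities allow us to supply one: in step~$n$, with probability~$\eps_n$, the chain follows a second, faulty transition function.
\emph{Which truth value does a formula take under such faults?}

If $\eps_n$ is constant, we just obtain another finite chain.
But then every finite pattern of faults recurs, so a system that masks a hundred consecutive faults receives the same almost-sure verdict as one that masks none.
The distinction between finitely and infinitely many violations separates these systems once the faults \emph{fade}, i.e., once $\eps_n$ decreases to zero, as the exploration rate of a learning controller does.
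Now, $r$ consecutive faults recur iff $\sum_n \eps_n^r$ diverges.
The price is that we face an infinite Markov chain for each of uncountably many sequences~$\eps$.

In this work, we reduce these sequences to a single parameter, their \emph{order}: the supremum of the integers~$r$ for which $\sum_n\eps_n^r$ diverges.
The order determines the truth value of every rPCTL* formula whose thresholds are $0$ or $1$.
It does so for other thresholds as well, provided that the faults are sufficiently rare and that each threshold avoids finitely many computable \emph{critical} values (Theorem~\ref{thm:order}).
For the almost-sure invariant, we list all ways in which the truth value can vary with the order (Theorem~\ref{thm:profiles}).

Our main result is that computing the truth value at a given order is no harder than model-checking without faults.
It is in \ptime\ for rPCTL (Theorem~\ref{thm:ptime}) and \pspace-complete for rPCTL* (Theorem~\ref{thm:pspace}), even if the order is given in binary.
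Both logics contain their classical versions, so this also covers PCTL, PCTL*, and LTL.
In contrast, at a critical threshold it is undecidable whether a fixed rPCTL formula holds under all sufficiently rare faults of a fixed order (Theorem~\ref{thm:undec}).

It is known from the theory of simulated annealing that series of this kind govern which \emph{states} recur~\cite{CK,NP,Ts}.
Applying that theory to an rPCTL* path formula requires a product with a deterministic automaton of doubly-exponential size.
We avoid constructing this product by cutting paths off at a suitable random time and replacing the missing suffix by a typical one.

\section{Preliminaries}

A discrete-time Markov chain (DTMC)~$\mathcal{M} = (S,s_I,\delta,\ell)$ has a countable set~$S$ of states, an initial state~$s_I$, a stochastic matrix~$\delta$ over $S$, and a labeling~$\ell$ of the states by sets of atomic propositions.
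We write $X_n$ for the $n$-th state of a path and $\Inf$ for the set of states it visits infinitely often.
For $U\subseteq S$, let $\tau_U = \min\{n\ge 0\mid X_n\in U\}$ and $\tau^+_U = \min\{n\ge 1\mid X_n\in U\}$, where $\min\emptyset=\infty$.
See~\cite{BK} for PCTL* and $\omega$-regular languages.

The logics rPCTL and rPCTL*~\cite{Z} have the syntax of PCTL and PCTL*, with dotted temporal operators.
In $\prob{\sim\lambda}{\Phi}$, we have ${\sim}\in\{<,\le,=,\ge,>\}$ and a rational threshold~$\lambda\in[0,1]$.
In rPCTL, $\Phi$ must be a single temporal operator applied to state formulas.
A formula is \emph{qualitative} if all its thresholds are $0$ or $1$.
The size~$|\phi|$ counts the distinct subformulas of $\phi$ and the bits of its thresholds.

Truth values are ordered by $1111\succ0111\succ0011\succ0001\succ0000$.
We recall the semantics by giving, for every state or path formula~$\chi$ and $j\in\{1,2,3,4\}$, a PCTL* formula~$[\chi]_j$ that holds iff the $j$-th bit of the value of $\chi$ is~$1$.
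\begin{itemize}
\item $[p]_j = p$, and $[\cdot]_j$ commutes with conjunction, disjunction, next, eventually, and until.
\item $[\neg\chi]_j = \neg[\chi]_1$ and $[\chi\to\chi']_j = [\chi']_j\vee\bigwedge_{i=1}^4([\chi]_i\to[\chi']_i)$.
\item $[\boxdot\Psi]_j$ is $\square[\Psi]_1$, $\lozenge\square[\Psi]_2$, $\square\lozenge[\Psi]_3$, and $\lozenge[\Psi]_4$ for $j=1,2,3,4$, respectively.
\item $[\Phi\Rdot\Psi]_1 = [\Phi]_1\R[\Psi]_1$ and $[\Phi\Rdot\Psi]_j = \lozenge[\Phi]_j\vee[\boxdot\Psi]_j$ for $j>1$.
\item $[\prob{\sim\lambda}{\Phi}]_j = \bigvee_{i\le j}\prob{\sim\lambda}{[\Phi]_i}$.\footnote{This is the clause for rPCTL* in~\cite{Z}, which we use for both logics. For $\ge$ and $>$, it agrees with the bitwise clause given there for rPCTL.}
\end{itemize}
The value of a state formula~$\phi$ in a state~$s$ is denoted by $V_{\mathcal M}(s,\phi)$.
Together, the formulas~$[\phi]_j$ have $O(|\phi|)$ distinct subformulas.

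\section{Fading Faults}

A \emph{faulty DTMC}~$\F = (S,s_I,\delta,\delta',\ell)$ is a finite DTMC with a second stochastic matrix~$\delta'$, where both matrices are rational.
A step at rate~$x\in(0,1)$ is a \emph{fault} with probability~$x$, independently of the past.
Faults follow $\delta'$ and all other steps follow $\delta$, so the transition matrix is $\delta_x = (1-x)\delta+x\delta'$.
Its graph does not depend on $x$, and paths and reachability in $\F$ refer to this graph.

A \emph{schedule} is a non-increasing sequence~$\eps = (\eps_n)_{n\in\nats}$ in $(0,1)$ that converges to zero.
Its \emph{order}~$d\in\nats\cup\{\infty\}$ and its \emph{intensity}~$\norm{\eps}$ are
\[
d = \sup\Big\{r\in\nats \Bigm| \sum\nolimits_n\eps_n^r=\infty\Big\}
\qquad\text{and}\qquad
\norm{\eps} = \eps_0+\sum\nolimits_n\eps_n^{d+1},
\]
where $x^\infty=0$.
For instance, $(n+2)^{-\alpha}$ with $\alpha>0$ has order~$\lfloor 1/\alpha\rfloor$, and $1/\ln(n+3)$ has order~$\infty$.
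The shift~$\eps^{+N} = (\eps_{N+n})_{n\in\nats}$ has the same order as $\eps$, and $\norm{\eps^{+N}}$ decreases to zero as $N$ grows.

The DTMC~$\F^\eps$ has the states~$(s,n)\in S\times\nats$, labeled by $\ell(s)$.
It starts in $(s_I,0)$ and moves from $(s,n)$ to $(u,n+1)$ with probability~$\delta_{\eps_n}(s,u)$.
Let $\mu^\eps_s$ be the measure on paths of $\F$ induced by starting $\F^\eps$ in $(s,0)$, and let $\E^\eps_s$ be its expectation.
Starting in $(s,n)$ induces $\mu_s^{\eps^{+n}}$.

\begin{example}
\label{ex:burst}
Let $S=\{0,\ldots,r\}$ with $r\ge1$ and $s_I=0$.
A fault leads from $i$ to $\min(i+1,r)$, every other step leads to $0$, and $g$ holds everywhere but in $r$.
The probability of $r$ consecutive faults starting in step~$n$ lies between $\eps_{n+r}^r$ and $\eps_n^r$, and disjoint blocks of steps are independent.
By the Borel--Cantelli lemmas, such bursts almost surely recur if $r\le d$ and almost surely cease if $r>d$.
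Hence, $\prob{\ge1}{\boxdot g}$ evaluates to $0111$ if $d<r$ and to $0011$ otherwise.
The classical formula~$\prob{\ge1}{\square g}$ is false in both cases.
\end{example}

\subsection{Recurrent Classes}

In this subsection, we describe the long-run behaviour under a schedule in terms of the chains~$\delta_x$ with constant rate.
We denote their measures and expectations by $\Pb^x_s$ and $\E^x_s$.
Asymptotic notation in $x$ refers to $x\to0$.

Hitting probabilities and finite expected hitting times in $\delta_x$ are the unique solutions of linear systems whose shape depends only on the graph.
So, they are rational functions of $x\in(0,1)$ with rational coefficients.
This has two consequences.
First, each of them is identically zero or $\Theta(x^j)$ for an \emph{integer}~$j$.
Second, a rational function that is bounded on $(0,\frac12]$ is Lipschitz continuous there.

A \emph{potential}~$f$ assigns to every state~$s$ such a bounded rational function~$x\mapsto f_x(s)$.
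Its drift is $\Delta f_x(s) = \sum_u\delta_x(s,u)f_x(u)-f_x(s)$.
For $j\in\nats$, a set~$U\subseteq S$ is \emph{$j$-fast} if $\E^x_s[\tau_U]=O(x^{-j})$ for all~$s$.

\begin{lemma}
\label{lem:drift}
\begin{enumerate}
\item For every potential~$f$ there is a constant~$c$ such that, for all schedules with $\eps_0\le\frac12$, all $s\in S$, $U\subseteq S$, and $N\in\nats$, the time~$\sigma=\min(\tau_U,N)$ satisfies
\[
\Big|\,\E^\eps_s[f_{\eps_\sigma}(X_\sigma)]-f_{\eps_0}(s)-\E^\eps_s\Big[\sum\nolimits_{n<\sigma}\Delta f_{\eps_n}(X_n)\Big]\Big|\le c\,\eps_0 .
\]
\item Under a schedule of order at least $j$, every $j$-fast set is almost surely visited infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $c$ be a Lipschitz constant of $f$ on $(0,\frac12]$.
The increment~$f_{\eps_{n+1}}(X_{n+1})-f_{\eps_n}(X_n)$ differs by at most $c(\eps_n-\eps_{n+1})$ from $f_{\eps_n}(X_{n+1})-f_{\eps_n}(X_n)$.
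The expectation of the latter, given $X_0,\ldots,X_n$, is $\Delta f_{\eps_n}(X_n)$.
Now sum over $n<\sigma$.

2. If $U$ is $j$-fast, then $f_x(s)=x^j\,\E^x_s[\tau_U]$ is a potential with drift~$-x^j$ outside of $U$.
For $\eps_0\le\frac12$, the first item bounds $\E^\eps_s[\sum_{n<\sigma}\eps_n^j]$ independently of $N$.
As $\sum_n\eps_n^j$ diverges, $\tau_U$ is almost surely finite.
Applying this to all states and all sufficiently late shifts of a given schedule yields the claim.
\end{proof}

For $k\notin U$, let $\esc(k,U) = \Pb^x_k(\tau_U<\tau^+_{\{k\}})$ be the probability of escaping from $k$ to $U$, seen as a function of $x$.
It is monotone and subadditive in $U$.
If $U$ is reachable from every state, then decomposing paths at their next visit to $U\cup\{k\}$ yields
\begin{equation}
\label{eq:renewal}
\E^x_k[\tau_U] = \frac{\E^x_k[\tau^+_{U\cup\{k\}}]}{\esc(k,U)}
\qquad\text{and}\qquad
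\E^x_s[\tau_U]\le\E^x_s[\tau_{U\cup\{k\}}]+\E^x_k[\tau_U].
\end{equation}

\begin{lemma}
\label{lem:anchors}
There are sets~$S\supseteq K_0\supseteq K_1\supseteq\cdots$ such that $K_j$ is $j$-fast and every $k\in K_j$ satisfies $\E^x_k[\tau^+_{K_j}]=O(1)$ and $\esc(k,K_j\setminus\{k\})=O(x^{j+1})$.
\end{lemma}

\begin{proof}
We shrink a set~$K$, initially $S$, in phases~$j=0,1,\ldots$
The invariant of phase~$j$ is that $K$ is $j$-fast and that all $k\in K$ satisfy $\E^x_k[\tau_K^+]=O(1)$ and $\esc(k,K\setminus\{k\})=O(x^j)$.
It holds initially.

As long as some $k\in K$ has $\esc(k,K\setminus\{k\})=\Theta(x^j)$, we replace $K$ by $K'=K\setminus\{k\}$.
This set is reachable from every state, and it is $j$-fast by~\eqref{eq:renewal}.
Every $k'\in K'$ satisfies
\[
\E^x_{k'}[\tau^+_{K'}]\le\E^x_{k'}[\tau^+_K]+\esc(k',K\setminus\{k'\})\cdot\E^x_k[\tau_{K'}] = O(1)+O(x^j)\cdot O(x^{-j}),
\]
and its escape probability does not increase.
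So, the invariant is preserved.
When no such $k$ is left, all escape probabilities are $O(x^{j+1})$, as exponents are integers.
We then define $K_j=K$, and the invariant of phase~$j+1$ holds.
\end{proof}

Fix $d\in\nats\cup\{\infty\}$ and let $\hat d=\min(d,|S|)$.
We call the elements of $K=K_{\hat d}$ the \emph{anchors} of order~$d$.
The \emph{class} of an anchor~$k$ and its \emph{weight} from a state~$s$ are
\[
C_k=\{k\}\cup\{u\neq k\mid\esc(k,\{u\})=\Omega(x^{\hat d})\}
\qquad\text{and}\qquad
w_s(k)=\lim_{x\to0}\Pb^x_s(X_{\tau_K}=k)\in\mathbb{Q}.
\]
We have $C_k\cap K=\{k\}$ by Lemma~\ref{lem:anchors}, and
\begin{equation}
\label{eq:leak}
\esc(k,S\setminus C_k)=O(x^{d+1}).
\end{equation}
For $d\le|S|$, this follows from subadditivity.
For $d\ge|S|$, the left-hand side is even zero: every $u\neq k$ that is reachable from $k$ is reachable by a simple path, which has probability~$\Omega(x^{|S|})$, so $u\in C_k$.

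The first item of the next lemma is known in essence (see Section~\ref{sec:related}).
The last item is the link to our algorithm for rPCTL*.
It uses, for finite $d$, a random time~$T$ that is independent of the path and takes the value~$n\in\nats$ with probability~$\kappa(1-\kappa)^n$, where $\kappa=x^{d+1/2}$.

\begin{lemma}
\label{lem:classes}
The following holds for all states~$s$, all anchors~$k$, and all schedules~$\eps$ of order~$d$, with a constant~$c$ that depends only on $\F$ and $d$.
\begin{enumerate}
\item With $\mu^\eps_s$-probability one, $\Inf$ is the class of exactly one anchor.
\item $|\mu^\eps_s(\Inf=C_k)-w_s(k)|\le c\norm{\eps}$.
\item $\mu^\eps_s(\Inf=C_k)>0$ iff $k$ is reachable from $s$.
\item If $d$ is finite, then $\lim_{x\to0}\Pb^x_s(X_T\text{ is in the class of }X_{\tau_K})=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bounds of the form~$O(\norm{\eps})$ are trivial for $\eps_0>\frac12$, so we may use Lemma~\ref{lem:drift}.1 to prove them.
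Let $U=S\setminus C_k$.
The potential~$f_x(u)=\Pb^x_u(\tau_U<\tau_{\{k\}})$ is $0$ in $k$ and $1$ on $U$.
Its drift is $\esc(k,U)$ in $k$ and zero on the rest of $C_k$.
Thus, Lemma~\ref{lem:drift}.1 with $N\to\infty$ and~\eqref{eq:leak} yield
\begin{equation}
\label{eq:stay}
\mu^\eps_k(\text{the path ever leaves }C_k)=O(\norm{\eps}).
\end{equation}

1. Apply~\eqref{eq:stay} at the first visit to $k$ after time~$N$.
This bounds the probability that both $k$ and $U$ are visited infinitely often by $O(\norm{\eps^{+N}})$ for every $N$.
Hence, almost surely, $k\in\Inf$ implies $\Inf\subseteq C_k$.
By Lemma~\ref{lem:drift}.2, $\Inf$ almost surely contains an anchor, which is then unique.
Now, let $u\in C_k\setminus\{k\}$ and $K'=(K\setminus\{k\})\cup\{u\}$.
By~\eqref{eq:renewal}, we have $\E^x_k[\tau_{K'}]\le\E^x_k[\tau_K^+]/\esc(k,\{u\})=O(x^{-\hat d})$, and $K'$ is $\hat d$-fast.
So, $\Inf$ almost surely intersects $K'$.
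If $k$ is the only anchor in $\Inf$, this means $u\in\Inf$.

2. The potential~$f_x(u)=\Pb^x_u(X_{\tau_K}=k)$ has drift zero outside of $K$, and $\tau_K$ is almost surely finite.
So, Lemma~\ref{lem:drift}.1 and Lipschitz continuity yield $|\mu^\eps_s(X_{\tau_K}=k)-w_s(k)|=O(\eps_0)$.
By~\eqref{eq:stay}, the first anchor visited differs from the one in $\Inf$ with probability~$O(\norm{\eps})$.

3. Reachability is clearly necessary.
Conversely, $k$ lies on a cycle, as $\E^x_k[\tau^+_K]$ is finite and $\esc(k,K\setminus\{k\})<1$ for small $x$.
Hence, if $k$ is reachable, it is visited with positive probability at arbitrarily late times~$N$.
For large $N$, the path then stays in $C_k$ with positive probability, by~\eqref{eq:stay} for $\eps^{+N}$.
Now apply the first item.

4. We have $\Pb^x_s(T<\tau_K)\le\kappa\,\E^x_s[\tau_K]=O(x^{1/2})$.
Given $T\ge\tau_K$, the remaining time is distributed like $T$.
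Finally, decomposing at the last visit to $k$ before $\tau_U$ yields
\[
\Pb^x_k(\tau_U\le T)\le\sum\nolimits_{n}(1-\kappa)^n\,\esc(k,U)=O(x^{d+1}/\kappa)=O(x^{1/2}).\qedhere
\]
\end{proof}

\begin{example}
Suppose a chain waits in its initial state~$u$ until two consecutive faults move it to $v$.
There, it waits for the next fault.
If that fault is directly followed by another one, the chain enters a sink~$z$, and otherwise it returns to $u$.
Phase~$1$ removes $v$, and $\esc(u,\{z\})=x^3$.
Thus, $z$ is reached almost surely iff $d\ge3$.
This is neither the number of faults needed to reach $z$ (four) nor the length of the bursts needed (two).
\end{example}

\subsection{Truth Values}

We now lift Lemma~\ref{lem:classes} to path properties, and then to formulas.

\begin{lemma}
\label{lem:regular}
Let $L\subseteq S^\omega$ be $\omega$-regular, $s\in S$, and $d\in\nats\cup\{\infty\}$.
\begin{enumerate}
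\item If $\mu^\eps_s(L)=0$ holds for one schedule of order~$d$, then it holds for all of them. In this case, we call $L$ \emph{$d$-null} in $s$.
\item There are a rational number~$\nu^d_s(L)$ and a constant~$c$ such that $|\mu^\eps_s(L)-\nu^d_s(L)|\le c\norm{\eps}$ for all schedules of order~$d$.
\item Being $d$-null and the number~$\nu^d_s(L)$ are the same for all sufficiently large $d$, including $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product of $\F$ with a deterministic Muller automaton for $L$ is again a faulty DTMC, in which $\Inf$ determines membership in $L$.
By Lemma~\ref{lem:classes}, we have $\mu^\eps_s(L)=0$ iff no anchor with an accepting class is reachable, and we can take the total weight of these anchors as $\nu^d_s(L)$.
Anchors and classes no longer depend on $d$ once it exceeds the size of the product.
\end{proof}

Note that $\nu^d_s(L)=\lim_{N}\mu_s^{\eps^{+N}}(L)$ for every schedule of order~$d$.
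So, $\nu^d_s$ is a finitely additive probability on the $\omega$-regular sets.
It vanishes on $d$-null sets, but possibly also on others.

We define satisfaction \emph{at order~$d$} for PCTL* formulas on the finite graph of $\F$ by the usual induction, changing only the case of $\prob{\sim\lambda}{\Phi}$.
Let $L$ be the $\omega$-regular set of paths that satisfy $\Phi$ at order~$d$.
\begin{itemize}
\item If $\lambda\in\{0,1\}$, then the formula holds in $s$ iff $\mu^\eps_s(L)\sim\lambda$ for a schedule of order~$d$. By Lemma~\ref{lem:regular}.1 for $L$ and its complement, the choice of the schedule is irrelevant.
\item If $0<\lambda<1$, then the formula holds in $s$ iff $\nu^d_s(L)\sim\lambda$. This threshold is \emph{critical} if $\nu^d_u(L)=\lambda$ for some state~$u$.
\end{itemize}
For an rPCTL* state formula~$\phi$, let $V^d_\F(s,\phi)$ be the truth value whose $j$-th bit is $1$ iff $[\phi]_j$ holds in $s$ at order~$d$.
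The triple~$(\F,d,\phi)$ is critical if one of the formulas~$[\phi]_j$ has a critical threshold.
Once the thresholds inside of $\Phi$ are fixed, at most $4|S|$ values of $\lambda$ are critical for a subformula~$\prob{\sim\lambda}{\Phi}$ of $\phi$.
Qualitative formulas are never critical.

\begin{theorem}
\label{thm:order}
If $(\F,d,\phi)$ is not critical, then there is an $\eta>0$ such that $V_{\F^\eps}((s,n),\phi)=V^d_\F(s,\phi)$ for all $s$, all $n$, and all schedules~$\eps$ of order~$d$ with $\norm{\eps}<\eta$.
If $\phi$ is qualitative, then this holds for all schedules of order~$d$.
\end{theorem}

\begin{proof}
We show by induction that each state subformula of the~$[\phi]_j$ holds in $(s,n)$ iff it holds in $s$ at order~$d$.
The only nontrivial case is $\prob{\sim\lambda}{\Phi}$.
By induction hypothesis, $\Phi$ has probability~$\mu_s^{\eps^{+n}}(L)$ in $(s,n)$, with $L$ as above.
For $\lambda\in\{0,1\}$, we are done.
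Otherwise, this probability is within $c\norm{\eps^{+n}}\le c\norm{\eps}$ of $\nu^d_s(L)\neq\lambda$, so both lie on the same side of $\lambda$ if $\norm{\eps}$ is small enough.
There are only finitely many states and subformulas, so one $\eta$ suffices.
\end{proof}

In particular, in the non-critical case, every schedule of order~$d$ yields the value~$V^d_\F(s,\phi)$ in $(s,n)$ for all sufficiently large $n$.
\emph{Model-checking under fading faults} is the following problem: Given $\F$, an order~$d$ (in binary, or $\infty$), a state formula~$\phi$, and a truth value~$t^*$, is $V^d_\F(s_I,\phi)\succeq t^*$?

\section{Robust PCTL}

In this section, we first determine how the almost-sure invariant responds to an increasing order.
Then, we turn to algorithms for all of rPCTL.

\subsection{Degradation}

The \emph{profile} of $\F$ is the sequence of the values~$V^d_\F(s_I,\prob{\ge1}{\boxdot g})$ for $d=0,1,2,\ldots$, where $g$ is an atomic proposition.
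Example~\ref{ex:burst} suggests that profiles decrease.
In fact, the drop from $0111$ to $0011$ seen there is the only one possible, and it can be undone and repeated any finite number of times.

\begin{theorem}
\label{thm:profiles}
A sequence~$(t_d)_{d\in\nats}$ of truth values is a profile iff either it is constantly $1111$, or it avoids $1111$, is eventually constant, and has non-decreasing third and fourth bits.
\end{theorem}

\begin{proof}
Profiles are eventually constant by Lemma~\ref{lem:regular}.3.
The first bit is $1$ iff $g$ holds in all reachable states, which does not depend on $d$.
By Lemma~\ref{lem:classes}, the third bit is $0$ iff the class of some reachable anchor contains no $g$-state.
An anchor of order~$d+1$ is also one of order~$d$, and its class at order~$d$ is contained in its class at order~$d+1$.
So, the third bit is non-decreasing.
The fourth bit equals the third bit for the faulty DTMC in which all $g$-states are made absorbing, so it is non-decreasing as well.

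Conversely, the constant sequences~$1111$ and $0000$ are realized by a single state.
Consider any other sequence as in the statement, and let it be constant from index~$H$ on.
A \emph{ladder} of height~$h$ has rungs~$0,\ldots,h$.
Each rung consists of two states, and a step into a rung picks one of them uniformly.
A fault leads one rung up, and every other step leads to rung~$0$.
We concatenate ladders of heights~$0,\ldots,H$: a fault on a top rung leads to rung~$0$ of the next ladder, except in the last ladder, where it leads to the top rung again.
In ladder~$h$, we let $g$ hold
\begin{itemize}
\item nowhere if $t_h\preceq0001$,
\item everywhere but in one state of the top rung if $t_h=0011$, and
\item everywhere if $t_h=0111$.
\end{itemize}
Directly before the first ladder with $t_h\neq0000$, we insert two states that are each left after one step, one with $g$ and one without.
The chain starts at the beginning of this concatenation.

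At order~$d$, bursts of $d$ faults recur while bursts of $d+1$ faults cease (Example~\ref{ex:burst}).
So, a path remains in ladder~$h$ forever with positive probability iff $h\ge\min(d,H)$.
In that case, it almost surely visits exactly the rungs~$0,\ldots,\min(d,h)$ infinitely often.
If $h=\min(d,H)$, then $\boxdot g$ has the value~$t_h=t_d$ on such a path.
If $h>d$, the value is $t_h$ for $t_h\preceq0001$ and $0111$ otherwise, which is at least $t_d$ in both cases.
Finally, $\prob{\ge1}{\boxdot g}$ evaluates to the least value that has positive probability, i.e., to $t_d$.
\end{proof}

\subsection{Model-checking}

The construction of the anchors is efficient, which is all we need for rPCTL.

\begin{theorem}
\label{thm:ptime}
rPCTL model-checking under fading faults is in \ptime, and so is deciding whether an instance is critical.
\end{theorem}

\begin{proof}
We compute the satisfaction sets at order~$d$ of the $O(|\phi|)$ state subformulas of the~$[\phi]_j$ bottom-up.
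The path formula under a probabilistic operator has one of finitely many shapes, applied to at most two state formulas.
Hence, it is recognized by a deterministic Muller automaton of constant size, and the product in the proof of Lemma~\ref{lem:regular} has $n=O(|S|)$ states.
It remains to compute the anchors, classes, and weights of this product.

This takes at most $n+1$ phases and $n$ removals in Lemma~\ref{lem:anchors}.
Altogether, we need the lowest-order terms of polynomially many hitting and escape probabilities.
By Cramer's rule, these are obtained from determinants of matrices of dimension at most $n$ whose entries are affine in $x$.
Such determinants are polynomials of degree at most $n$ and can be computed in polynomial time by interpolation.
Thus, we obtain each $\nu^d_s(L)$ exactly, and we decide $d$-nullity by graph reachability.
\end{proof}

At a critical threshold, $V^d_\F$ is still computable, but it need not be the value under any actual schedule.
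We show that no algorithm can close this gap.

\begin{theorem}
\label{thm:undec}
Fix $d\in\nats\cup\{\infty\}$ and $\phi=\prob{\ge1/2}{\boxdot g}$.
It is undecidable, given $\F$, whether there is an $\eta>0$ such that $V_{\F^\eps}((s_I,0),\phi)=1111$ for all schedules~$\eps$ of order~$d$ with $\norm{\eps}<\eta$.
\end{theorem}

\begin{proof}
It is undecidable whether a probabilistic automaton~$\mathcal A$ with rational transition probabilities accepts some word~$w$ with probability~$\mathcal A(w)>\frac12$~\cite{GO,Paz}.
Let $\{1,\ldots,r\}$ be the alphabet of $\mathcal A$.

We construct a faulty DTMC that stores a state of $\mathcal A$ and a sign, initially~$+1$.
It works in rounds~$j=0,1,\ldots$ of $2r+3$ steps each.
It can record whether a step was a fault, as $\delta$ and $\delta'$ may lead to different states.
The first step of round~$j$ draws $i\in\{0,\ldots,r\}$ uniformly.
Then, the chain observes the steps~$n(j,i)$ and $n(j,i)+1$, where $n(j,i)=j(2r+3)+2i+1$.
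It multiplies the sign by $+1$ if only the first of them is a fault, by $-1$ if only the second one is, and by a uniformly random sign otherwise.
The expectation of this factor is
\[
\gamma(j,i)=\eps_{n(j,i)}-\eps_{n(j,i)+1}\ge0.
\]
At the end of the round, $\mathcal A$ processes the letter~$i$ if $i>0$.
If $i=0$, the simulation stops, and the sign is flipped if $\mathcal A$ is not in an accepting state.
The chain then enters one of two sinks, according to the final sign.
The proposition~$g$ holds everywhere but in the sink for~$+1$.

The simulation stops almost surely.
Given the numbers drawn, the factors and the run of $\mathcal A$ are independent.
So, the final sign has the expectation
\[
Z=\sum\nolimits_{w}\,(2\mathcal A(w)-1)\prod\nolimits_{j=0}^{|w|}\frac{\gamma(j,w_j)}{r+1},
\]
where $w=w_0\cdots w_{|w|-1}$ ranges over $\{1,\ldots,r\}^*$ and $w_{|w|}=0$.
The probability of $\square g$ is $(1-Z)/2$.
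Hence, if $\mathcal A(w)\le\frac12$ for all $w$, then $\phi$ evaluates to $1111$ under every schedule.

Now, let $\mathcal A(w)>\frac12$ and $\eta>0$.
Pick a strictly decreasing schedule~$\eps'$ of order~$d$ with $\norm{\eps'}<\eta$.
Call $(j,i)$ selected if $j\le|w|$ and $i=w_j$.
Let $\eps_n=\eps'_{n+1}$ if $n=n(j,i)$ for a pair that is not selected, and let $\eps_n=\eps'_n$ otherwise.
As $\eps'_{n+1}\le\eps_n\le\eps'_n$, this is a schedule of order~$d$ with $\norm{\eps}<\eta$.
We have $\gamma(j,i)>0$ exactly for the selected pairs, so only $w$ contributes to $Z$.
Thus, $Z>0$ and $\phi$ does not evaluate to $1111$.
\end{proof}

These instances are indeed critical, as $|Z|\le\eps_0$.

\section{Robust PCTL\boldmath$^*$}

For rPCTL*, the product used in Lemma~\ref{lem:regular} can be doubly-exponential.
Without faults, one avoids determinization by analyzing the graph of an exponential product~\cite{CY,CSS}.
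Here, the graph does not suffice, as it is the same for all orders.
Instead, we evaluate path formulas backwards from the random time~$T$ of Lemma~\ref{lem:classes}.
This requires truth values for all subformulas at the cut, and they cannot be chosen arbitrarily: declaring $\lozenge g$ false at the cut falsifies $\square\lozenge g$, however late we cut.

\subsection{Typical Types}

Fix $\F$, an order~$d$, and a classical path formula~$\Phi$ that is built from sets of states using $\neg$, $\wedge$, $\bigcirc$, and~$\U$.
List its subformulas as $\Phi_1,\ldots,\Phi_m=\Phi$, each one after its own subformulas.
The \emph{type} of a path is the vector in $\{0,1\}^m$ of their truth values.
Let $Y_n$ be the type of the suffix starting at position~$n$.

For $s\in S$ and $z'\in\{0,1\}^m$, we define $z=b_s(z')$ bit by bit.
\begin{itemize}
\item If $\Phi_i$ is a set of states, then $z[i]=1$ iff it contains $s$.
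\item If $\Phi_i=\neg\Phi_j$ or $\Phi_i=\Phi_j\wedge\Phi_l$, then $z[i]=\neg z[j]$ or $z[i]=z[j]\wedge z[l]$, respectively.
\item If $\Phi_i=\bigcirc\Phi_j$, then $z[i]=z'[j]$.
\item If $\Phi_i=\Phi_j\U\Phi_l$, then $z[i]=z[l]\vee(z[j]\wedge z'[i])$.
\end{itemize}
The first $i$ bits of $b_s(z')$ depend only on $s$ and the first $i$ bits of $z'$.
With $B_n=b_{X_0}\circ\cdots\circ b_{X_{n-1}}$, we have $Y_n=b_{X_n}(Y_{n+1})$ and $Y_0=B_n(Y_n)$.
The pairs~$(X_n,B_n)$ form a path of a faulty DTMC~$\widehat\F$, which moves from $(s,B)$ to $(u,B\circ b_s)$ with the probabilities~$\delta(s,u)$ and $\delta'(s,u)$.
It is finite, and we use it only in proofs.

For $q\in\{0,1\}^i$ with $0\le i\le m$, let $L_q$ be the set of paths whose type begins with $q$.
We say that $q$ is \emph{typical} for $u\in S$ if $\nu^d_u(L_q)>0$.
By finite additivity, every state has a typical vector of every length.
An \emph{$i$-selection} is a family~$(q_u)_{u\in S}$ in which each $q_u\in\{0,1\}^i$ is typical for $u$.
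We first show that typical futures occur together with every recurring past.

\begin{lemma}
\label{lem:typical}
Let $(q_u)_{u\in S}$ be an $i$-selection.
Under every schedule of order~$d$, the following holds almost surely: if $(X_n,B_n)=(u,B)$ for infinitely many $n$, then $Y_n$ begins with $q_u$ for infinitely many of these~$n$.
\end{lemma}

\begin{proof}
Fix $(u,B)$ and $N$.
Let $G$ be the event that there is an $n\ge N$ such that $(X_n,B_n)=(u,B)$ and $Y_n$ begins with $q_u$.
Whenever $n\ge N$ and $(X_n,B_n)=(u,B)$, the conditional probability of $G$ given $X_0,\ldots,X_n$ is at least $\mu_u^{\eps^{+n}}(L_{q_u})$.
This bound converges to $\nu^d_u(L_{q_u})>0$.
By L\'evy's zero-one law~\cite[Chapter~14]{W}, the conditional probabilities converge almost surely to the indicator of $G$.
So, almost every path that visits $(u,B)$ infinitely often belongs to $G$.
As there are only countably many choices of $(u,B)$ and $N$, the claim follows.
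\end{proof}

The next lemma shows that one typical vector of length~$i-1$ per state determines the whole distribution of the first $i$ bits.

\begin{lemma}
\label{lem:cut}
Let $s\in S$ and let $d$ be finite.
\begin{enumerate}
\item Let $1\le i\le m$, let $(q_u)_{u\in S}$ be an $(i-1)$-selection, and let $r_u\in\{0,1\}^m$ be $q_u$ padded with zeros. Then, every $q\in\{0,1\}^i$ satisfies
\[
\nu^d_s(L_q)=\lim_{x\to0}\Pb^x_s\big(B_T(r_{X_T})\text{ begins with }q\big).
\]
\item Let $(q_u)_{u\in S}$ be an $m$-selection and $q\in\{0,1\}^m$. Then, $L_q$ is not $d$-null in $s$ iff there is a finite path~$s_0\cdots s_n$ with $s_0=s$ and $(b_{s_0}\circ\cdots\circ b_{s_{n-1}})(q_{s_n})=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a schedule~$\eps$ of order~$d$.

1. We claim that, $\mu^\eps_s$-almost surely, $B(r_u)$ and $Y_0$ agree on their first $i$ bits for every pair~$(u,B)$ that is visited infinitely often.
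By Lemma~\ref{lem:typical}, there are arbitrarily large $n\ge1$ such that $(X_n,B_n)=(u,B)$ and $Y_n$ begins with $q_u$.
For such an $n$, let $z_n=r_u$ and $z_p=b_{X_p}(z_{p+1})$ for $p<n$, so that $z_0=B(r_u)$.
Then, $z_p$ and $Y_p$ agree on their first $i-1$ bits for all $p\le n$.
If $\Phi_i$ is not an until formula, this already implies $z_0[i]=Y_0[i]$.
If $\Phi_i=\Phi_j\U\Phi_l$, then $z_n[i]=0$ implies that $z_0[i]=1$ iff $\Phi_l$ holds at some position~$p<n$ and $\Phi_j$ holds at all positions before $p$.
For large $n$, this is equivalent to $Y_0[i]=1$, which proves the claim.

Now, apply Lemma~\ref{lem:classes} to $\widehat\F$, started in $\hat s=(s,\mathrm{id})$.
Let $k$ be a reachable anchor.
The event~$\Inf=C_k$ has positive probability.
So, by the claim, the vectors~$B(r_u)$ for $(u,B)\in C_k$ all begin with the same $v(k)\in\{0,1\}^i$, and on this event $Y_0$ almost surely begins with $v(k)$.
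By Lemma~\ref{lem:classes}.1 and~\ref{lem:classes}.2, $\nu^d_s(L_q)$ is therefore the sum of the weights~$w_{\hat s}(k)$ of the reachable anchors with $v(k)=q$.
By Lemma~\ref{lem:classes}.4 and the definition of the weights, the limit in the statement equals the same sum.

2. If $\mu^\eps_s(L_q)>0$, then by Lemma~\ref{lem:typical} some path of type~$q$ starting in $s$ has a position~$n$ with $Y_n=q_{X_n}$.
Its prefix up to position~$n$ is as required.
Conversely, a finite path as in the statement has positive probability.
Moreover, $L_{q_{s_n}}$ is not $d$-null in $s_n$, as $q_{s_n}$ is typical.
So, it has positive probability under $\eps^{+n}$, and each such continuation yields a path of type~$q$.
\end{proof}

\subsection{Model-checking}

Lemma~\ref{lem:cut} allows us to compute selections of increasing length.
Each of them has polynomial size, and nothing else needs to be kept from one stage to the next.

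\begin{theorem}
\label{thm:pspace}
rPCTL* model-checking under fading faults is \pspace-complete, and deciding whether an instance is critical is in \pspace.
Furthermore, $V^d_\F(s,\phi)$ is the same for all $d\ge|S|\cdot2^{O(|\phi|)}$, including~$\infty$.
\end{theorem}

\begin{proof}
If $\delta'=\delta$, then faults have no effect.
So, hardness holds for every fixed order and for qualitative formulas: almost-sure LTL model-checking of finite DTMCs is \pspace-hard~\cite{V}, and the first bit of an implication-free formula is its classical truth value.

For the upper bound, we again process the state subformulas of the~$[\phi]_j$ bottom-up, replacing each by its satisfaction set.
It suffices to handle a path formula~$\Phi$ as in the previous subsection, with $m=O(|\phi|)$.
We have to compare its $\nu^d_s$-probability with a threshold, and to decide whether it or its negation is $d$-null.
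Let $D=|S|\cdot2^m$ and assume for now that $d$ is finite.

We begin by expressing the limit in Lemma~\ref{lem:cut}.1 algebraically.
Fix an $(i-1)$-selection with padded vectors~$r_u$, and let $h(s,z)=\Pb^x_s(B_T(r_{X_T})=z)$.
Conditioning on whether $T=0$, and otherwise on the first step, yields the $D$ linear equations
\begin{equation}
\label{eq:system}
h(s,z)=\kappa\cdot\mathbf{1}_{z=r_s}+(1-\kappa)\sum\nolimits_{u\in S}\delta_x(s,u)\sum\nolimits_{z'\colon b_s(z')=z}h(u,z').
\end{equation}
The linear map given by the double sum does not increase the norm~$\max_s\sum_z|h(s,z)|$.
So, the system is non-singular for all $x,\kappa\in(0,1)$.
By Cramer's rule, $h(s,z)=N_{s,z}(x,\kappa)/Q(x,\kappa)$, where $N_{s,z}$ and $Q$ are determinants that have degree at most $D$ in each variable.
Substitute $x=y^2$ and $\kappa=y^{2d+1}$, and let $y^p$ be the lowest power with a non-zero coefficient in $Q$.
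As $h$ is bounded, its limit for $y\to0$ is the quotient of the coefficients of $y^p$ in $N_{s,z}$ and in $Q$.
Summing these quotients over all $z$ that begin with $q\in\{0,1\}^i$ yields $\nu^d_s(L_q)$.

Next, we bound the order.
A monomial~$x^a\kappa^b$ turns into $y^{2a+(2d+1)b}$.
If $d\ge D$, then $2a<2d+1$, so these exponents are pairwise distinct and ordered lexicographically by $(b,a)$.
Hence, for given vectors~$r_u$, the limits are the same for all finite $d\ge D$.
By induction on $i$, all these orders have the same numbers~$\nu^d_s(L_q)$ and the same selections.
By Lemma~\ref{lem:cut}.2, they also agree on which sets~$L_q$ are null.
Lemma~\ref{lem:regular}.3 extends this to $d=\infty$.
This proves the last claim of the theorem, by induction over the state subformulas, and allows us to replace $d$ by $\min(d,D)$.

Now, we bound the space.
After clearing denominators, the system~\eqref{eq:system} has exponential dimension, and its entries are integer polynomials in $y$ of at most exponential degree.
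Each of their coefficients is computable in polynomial time.
The determinant of an explicitly given matrix over $\mathbb{Z}[y]$ can be computed in space polylogarithmic in the size of the matrix~\cite{BCP}.
The same is true for iterated sums, products, and comparisons of integers.
We compose a constant number of these computations on exponentially long inputs, recomputing intermediate bits on demand.
Thus, given an $(i-1)$-selection, polynomial space suffices to compare $\nu^d_s(L_q)$ with a given rational number.
The same holds for the sum of these values over all $q$ with last bit~$1$.

The algorithm starts with the $0$-selection, which consists of empty vectors.
In stage~$i=1,\ldots,m$, it searches for each state~$u$ through $\{0,1\}^i$ until it finds a $q$ with $\nu^d_u(L_q)>0$, and stores the resulting $i$-selection.
In stage~$m$, it also compares the $\nu^d_s$-probability of $\Phi=\Phi_m$ with the threshold, for every $s$.
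This detects criticality, too.
Finally, Lemma~\ref{lem:cut}.2 reduces $d$-nullity of $\Phi$ and of its negation to reachability in the graph on $S\times\{0,1\}^m$ that has an edge from $(s,b_s(z))$ to $(u,z)$ for every edge~$(s,u)$ of $\F$ and every $z$.
This is decidable in polynomial space by Savitch's theorem.
\end{proof}

The bound on the order cannot be made polynomial, even for a fixed chain.

\begin{example}
Let the states be $o$, $0$, $1$, and $\#$, each with its own label.
A fault leads to one of the last three uniformly, and every other step leads to $o$.
Let $w_n$ list all $n$-bit numbers in increasing order, delimited by~$\#$.
The standard encoding of a binary counter yields an implication-free LTL formula of size polynomial in $n$ that holds iff a path begins with $w_n$.
Let $\Psi_n$ be its dotted version.
As in Example~\ref{ex:burst}, the third bit of $\prob{\ge1}{\boxdot\neg\neg\Psi_n}$ is $1$ iff $d\ge|w_n|$, and we have $|w_n|>2^n$.
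\end{example}

\section{Related Work}
\label{sec:related}

Chains with vanishing transition probabilities have mostly been studied as models of simulated annealing.
Divergence conditions on powers of the schedule appear in the work of Hajek~\cite{H}, Tsitsiklis~\cite{Ts}, and Connors and Kumar~\cite{CK}.
Closest to us, Niemiro and Pokarowski~\cite{NP} identify the transient states, the recurrent classes, and the tail events of such chains.
We therefore claim no novelty for the existence of the classes in Lemma~\ref{lem:classes}.
We gave a direct proof because we also need the weights, the error bound, and the random cut.
That proof combines familiar ideas.
Anily and Federgruen~\cite{AF} exploit that quantities of the constant-rate chains have bounded variation along a schedule.
Eliminating states one time scale after the other is standard in metastability, and Betz and Le~Roux~\cite{BL} do so efficiently by means of escape probabilities.
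None of these works is concerned with temporal logic.

For homogeneous chains, Courcoubetis and Yannakakis~\cite{CY} obtain polynomial space for LTL by treating one subformula at a time and using parallel linear algebra.
Couvreur, Saheb, and Sutre~\cite{CSS} use automata whose states, like our types, have disjoint languages.
We build on both ideas and add the cut at typical types, which handles the fading rates.
Chen et al.~\cite{Chen} study LTL on inhomogeneous continuous-time chains with given rate functions, under assumptions such as eventual stability or periodicity.

Finally, resilience has been measured by how many \emph{adversarial} disturbances it takes to break a specification, both in games~\cite{NWZ} and in stochastic systems~\cite{Grover}.
In our setting, faults are random, and resilience is measured by how slowly they may fade.

\section{Conclusion}

We have equipped rPCTL and rPCTL* with a model of fading faults.
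For qualitative formulas, and for non-critical thresholds under sufficiently rare faults, the order of the schedule determines the truth value.
This value can be computed within the complexity bounds known for fault-free chains, while critical thresholds lead to undecidability.

A natural next step is to add a controller, i.e., to ask for the best truth value that can be enforced in a Markov decision process at a given order.
Also, the proof of Theorem~\ref{thm:undec} uses the freedom to choose the schedule.
We do not know whether exact thresholds are decidable for a single explicit schedule such as $\eps_n=1/(n+2)$.

\begin{thebibliography}{99}
\small

\bibitem{AF} S.~Anily and A.~Federgruen. Ergodicity in parametric nonstationary Markov chains: An application to simulated annealing methods. \emph{Oper. Res.}, 35(6):867--874, 1987.

\bibitem{BK} C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

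\bibitem{BL} V.~Betz and S.~Le~Roux. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. arXiv:1412.6979, 2014.

\bibitem{BCP} A.~Borodin, S.~Cook, and N.~Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. \emph{Inform. and Control}, 58:113--136, 1983.

\bibitem{Chen} T.~Chen, T.~Han, J.-P. Katoen, and A.~Mereacre. LTL model checking of time-inhomogeneous Markov chains. In \emph{ATVA}, 2009.

\bibitem{CK} D.~P. Connors and P.~R. Kumar. Simulated annealing type Markov chains and their order balance equations. \emph{SIAM J. Control Optim.}, 27(6):1440--1461, 1989.

\bibitem{CY} C.~Courcoubetis and M.~Yannakakis. The complexity of probabilistic verification. \emph{J. ACM}, 42(4):857--907, 1995.

\bibitem{CSS} J.-M. Couvreur, N.~Saheb, and G.~Sutre. An optimal automata approach to LTL model checking of probabilistic systems. In \emph{LPAR}, 2003.

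\bibitem{GO} H.~Gimbert and Y.~Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP}, 2010.

\bibitem{Grover} K.~Grover, M.~Zubia, D.~Chakraborty, M.~Azeem, N.~Jansen, and J.~K\v{r}et\'insk\'y. Resilient strategies for stochastic systems: How much does it take to break a winning strategy? arXiv:2602.24191, 2026.

\bibitem{H} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13(2):311--329, 1988.

\bibitem{NWZ} D.~Neider, A.~Weinert, and M.~Zimmermann. Synthesizing optimally resilient controllers. \emph{Acta Inform.}, 57:195--221, 2020.

\bibitem{NP} W.~Niemiro and P.~Pokarowski. Tail events of some nonhomogeneous Markov chains. \emph{Ann. Appl. Probab.}, 5(1):261--293, 1995.

\bibitem{Paz} A.~Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{TN} P.~Tabuada and D.~Neider. Robust linear temporal logic. In \emph{CSL}, 2016.

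\bibitem{Ts} J.~N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. \emph{Math. Oper. Res.}, 14(1):70--90, 1989.

\bibitem{V} M.~Y. Vardi. Automatic verification of probabilistic concurrent finite-state programs. In \emph{FOCS}, 1985.

\bibitem{W} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{Z} M.~Zimmermann. Robust probabilistic temporal logics. arXiv:2306.05806, 2023.

\end{thebibliography}

\end{document}
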